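# Convexity of Softmin Safe Sets: A Sharp Threshold for CBF-Based Reference Governors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines when the softmin of Lyapunov-based Dynamic Safety Margins defines a convex safe set. Suppose that the constraint functions are concave, the equilibrium is affine in the reference, and the Lyapunov function is the $p$-th power of a norm of the tracking error. With optimal thresholds, the safe set is convex for every smoothing parameter $\beta$ and every number of constraints if $1<p\le 1/(1-\ln 2)\approx 3.26$. Under strict Lyapunov decrease and mild regularity, the associated reference governor then converges to every strictly admissible target. For each larger $p$, a planar linear plant with two affine constraints has an asymptotically stable deadlock for all large $\beta$ and suitable targets. These results rest on a sharp theorem on the preservation of power concavity by the softmin. The same theorem gives the smallest barrier offset that guarantees convexity beyond the threshold.

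## I. INTRODUCTION

Control Barrier Functions (CBFs) [1] give a closed-form safety filter when there is a single constraint. Several constraints are therefore often merged by the log-sum-exp soft minimum [2], [3]. Feasibility of the merged constraint for large smoothing parameters is studied in [4]. Less is known about its geometry. The softmin of concave functions is concave, whereas convexity of barrier functions can be lost [5]. The geometry matters because it affects the undesired equilibria of the filter, which can be asymptotically stable [6].

The Explicit Reference Governor (ERG) [7] enforces constraints through Dynamic Safety Margins (DSMs), which compare a Lyapunov function with a threshold. Freire and Nicotra [8] showed that DSMs are CBFs for the plant augmented with its reference. Nakano, Garone, and Notomista [9] merged the DSMs by a softmin and obtained a closed-form governor. They prove convergence to the target assuming that the smoothed set of admissible references is convex.

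That assumption is not evident even for a linear plant in a polytope. A quadratic Lyapunov function gives thresholds proportional to the squared distances $d_i^2$ to the faces. These functions are convex rather than concave, and the terms $e^{-\beta d_i^2}$ fail to be convex near the faces. So do convex constraints produce a convex softmin safe set?

We show that the answer is governed by the constant
$$q_\star:=1-\ln 2\approx0.307 .$$
The softmin preserves $q$-concavity (concavity of the $q$-th power) for $q_\star\le q\le1$. More generally, for $q\le 1$, its superlevel set at a height $c\ge0$ is convex for all $q$-concave arguments exactly when $q+\beta c\ge q_\star$.

For convex constraints and affine equilibria, a Lyapunov function that is the $p$-th power of a norm gives $q=1/p$. Quadratic Lyapunov functions therefore satisfy the assumption of [9], while quartic ones can violate it. Under the convexity condition, strict Lyapunov decrease, and mild regularity, we prove well-posedness and convergence from the whole safe set. When the condition fails, we construct deadlocks.

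Section II recalls the governor, and Section III relates DSMs to power concavity. Section IV contains the main results and compares them with earlier work. An example follows in Section V, and conclusions in Section VI.

## II. PROBLEM FORMULATION

We use the construction of [9]. A prestabilized plant and its auxiliary reference obey
$$\dot x=f(x,g),\qquad \dot g=\rho,\qquad x\in\mathbb R^n,\ g\in\mathbb R^\ell,\tag{1}$$
where $f$ and the equilibrium map $g\mapsto x_g$ are $C^1$. The constraints are $h_i(x,g)\ge0$, with $i$ in a finite nonempty set $\mathcal I$.

Let $V(x,g)\ge0$ be a Lyapunov function with $V(x_g,g)=0$. A *threshold* is a function $\Gamma_i$ such that $V(x,g)<\Gamma_i(g)$ implies $h_i(x,g)\ge0$. Only its positive values will matter. The optimal threshold is
$$\Gamma_i^*(g):=\inf\{V(x,g)\mid h_i(x,g)<0\}.\tag{2}$$

Write $\operatorname{softmin}_\beta\{z_k\}:=-\beta^{-1}\ln\sum_ke^{-\beta z_k}$. The DSMs are $\Delta_i=\Gamma_i-V$. If a stability threshold $\Gamma_0$ is also needed, they are $\Delta_i=\operatorname{softmin}_{\beta_\Delta}\{\Gamma_i,\Gamma_0\}-V$. With $\bar h_j(g):=h_j(x_g,g)$ and $\mathcal J\subseteq\mathcal I$, the barrier is
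$$H(x,g):=\operatorname{softmin}_{\beta_H}\big(\{\Delta_i(x,g)\}_{i\in\mathcal I}\cup\{\bar h_j(g)\}_{j\in\mathcal J}\big).\tag{3}$$
We assume that (3) has at least two terms. Put $\beta:=\min\{\beta_H,\beta_\Delta\}$ if $\Gamma_0$ is used, and $\beta:=\beta_H$ otherwise.

We call the thresholds and the functions $\bar h_j$ the *static margins*, and list them as $F_1,\dots,F_N$. Then
$$H_{\rm ss}(g):=H(x_g,g)=\Sigma(F_1(g),\dots,F_N(g)),$$
where $\Sigma$ is a possibly nested softmin. It is smooth, has positive partial derivatives, and is strictly smaller than each of its arguments. Also, $H(x,g)\le H_{\rm ss}(g)$.

We allow an offset $c\ge0$; the governor of [9] has $c=0$. Define
$$\mathcal C:=\{(x,g)\mid H(x,g)\ge c\},\qquad \mathcal V_H:=\{g\mid H_{\rm ss}(g)\ge c\}.$$
A target $r$ is *strictly admissible* if $H_{\rm ss}(r)>c$. Given a potential $V_g(\cdot,r)$, the reference update is
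$$\rho^\star:=\arg\min_\rho\|\rho+\nabla_gV_g\|^2\quad\text{s.t.}\quad a_H^{\mathsf T}\rho\le b_H,\tag{4}$$
where $a_H:=-\nabla_gH$ and $b_H:=\nabla_xH^{\mathsf T}f+\alpha_H(H-c)$.

The following assumption is used for statements about trajectories. The convexity statements do not need it.

**Assumption 1.**

(a) $V$ has a locally Lipschitz gradient, is positive for $x\ne x_g$, and is radially unbounded in $x$, locally uniformly in $g$. Moreover, $\nabla_xV^{\mathsf T}f<0$ at all points of $\mathcal C$ with $x\ne x_g$.

(b) The static margins are continuous, and have locally Lipschitz gradients where they are positive.

(c) $V_g(\cdot,r)$ is convex, has a locally Lipschitz gradient, vanishes at $r$, and is positive elsewhere. The function $\alpha_H$ is locally Lipschitz and of extended class $\mathcal K$.

Our goal is to decide from the individual margins whether $\mathcal V_H$ and $\mathcal C$ are convex, and whether (4) converges to every strictly admissible target.

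## III. PRELIMINARIES

### A. Power Concavity

For $z>0$, let $\Lambda_q(z):=(z^q-1)/q$ if $q\ne0$, and $\Lambda_0(z):=\ln z$. This is an increasing diffeomorphism onto an open interval $J_q$, with $\Lambda_q'(z)=z^{q-1}$.

**Definition 1.** A function $F$ is *$q$-concave on* a convex set $D$ if it is positive on $D$ and $\Lambda_q\circ F$ is concave on $D$. It is *$q$-concave* if $\{F>0\}$ is convex and $F$ is $q$-concave on that set.

Thus $q=1$ corresponds to concavity and $q=0$ to log-concavity. The property is invariant under multiplication by positive constants. It implies $q'$-concavity for $q'\le q$, because $\Lambda_{q'}\circ\Lambda_q^{-1}$ is then concave and increasing.

### B. Dynamic Safety Margins of Convex Constraints

The next statement is elementary convex analysis. Besides quadratic forms, it covers the high-degree Lyapunov functions $\|W(x-x_g)\|_{2k}^{2k}$ obtained by smoothing polyhedral ones [10].

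**Proposition 1.** *Let $x_g$ be affine in $g$, let $h_i$ be concave in $(x,g)$, and let $V=\nu(x-x_g)^p$ for a norm $\nu$ and $p>1$. If $\Gamma_i^*$ is finite, then $\Gamma_i^*$ and $\bar h_i$ are $1/p$-concave in $g$, and $\Gamma_i^*-V$ is $1/p$-concave in $(x,g)$.*

*Proof.* The function $\bar h_i$ is concave. Put $R_i:=(\Gamma_i^*)^{1/p}$. For $s>0$, we have $R_i(g)\ge s$ if and only if
$$h_i(x_g+se,g)\ge0\quad\text{for all $e$ with }\nu(e)<1 .$$
This condition is convex in $(g,s)$. Hence $\{R_i>0\}$ is convex and $R_i$ is concave on it.

Next, for $s>0$, the inequality $\Gamma_i^*-V\ge s^p$ is equivalent to
$$\big(s^p+\nu(x-x_g)^p\big)^{1/p}\le R_i(g).$$
The left side is positive and convex in $(x,g,s)$, so this condition is also convex. ∎

## IV. REFERENCE GOVERNOR ANALYSIS

### A. Convexity of the Softmin Safe Set

For $0<w<1$, define
$$\eta_a(w):=\frac1w\Big(1-\frac{a}{\ln(1/w)}\Big).$$
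This function will measure the curvature of one exponential term of the softmin. It is negative for $w>e^{-a}$. The following lemma shows when a second term compensates for that negative curvature.

**Lemma 1.** *Let $w_1,w_2>0$, $w:=w_1+w_2<1$, and $0\le a\le\ln(2/w)$. Then, for all $y_1,y_2\in\mathbb R$,*
$$Q:=\eta_a(w_1)y_1^2+\eta_a(w_2)y_2^2-\eta_a(w)(y_1+y_2)^2\ge0.\tag{5}$$

*Proof.* The expression $Q$ is affine in $a$. At $a=0$ it is nonnegative by the Cauchy–Schwarz inequality. It remains to treat $a=\ln(2/w)>\ln2$.

By symmetry, we may write $w_1=e^{-a}(1+u)$ and $w_2=e^{-a}(1-u)$ with $0\le u<1$. If $u=0$, then $\eta_a(w_1)=\eta_a(w_2)=0$ and $\eta_a(w)<0$, so (5) holds.

Let $u>0$. For $1\le s\le2$, the function $u\mapsto(1+u)^s-(1-u)^s$ is concave on $[0,1]$, with endpoint values $0$ and $2^s$. It is therefore at least $2^su$. Since $\int_1^2v^s\,ds=v(v-1)/\ln v$, we obtain
$$\frac{1+u}{\ln(1+u)}+\frac{1-u}{\ln(1-u)}=\int_1^2\frac{(1+u)^s-(1-u)^s}{u}\,ds\ \ge\ \frac2{\ln2}.\tag{6}$$

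Put $\psi(v):=v-av/\ln v$, so that $\eta_a(e^{-a}v)=e^a/\psi(v)$. Define
$$A:=-\psi(1+u),\qquad B:=\psi(1-u),\qquad C:=-\psi(2).$$
Then $B>0$ and $C>0$. Inequality (6) gives $\psi(1+u)+\psi(1-u)\le\psi(2)$, that is, $A\ge B+C$. By Cauchy–Schwarz,
$$e^{-a}Q=-\frac{y_1^2}{A}+\frac{y_2^2}{B}+\frac{(y_1+y_2)^2}{C}\ge-\frac{y_1^2}{A}+\frac{y_1^2}{B+C}\ge0.\qquad∎$$

**Theorem 1 (Softmin and power concavity).** *Let $D$ be a convex subset of a Euclidean space.*

*(i) Let $q\le1$, $\beta>0$, and $c\ge0$ satisfy*
$$q+\beta c\ \ge\ q_\star=1-\ln2.\tag{7}$$
*Let $F_1,\dots,F_N$, $N\ge2$, be $q$-concave on $D$, and put $F:=\operatorname{softmin}_\beta\{F_k\}$. Then $D\cap\{F\ge c\}$ and $D\cap\{F>c\}$ are convex, and $F$ is $q$-concave on the latter set.*

*(ii) Conversely, let $\theta\ge0$, and let $G$ be continuous and positive on $D$. Suppose that*
$$\big\{(y,z)\in D^2\ \big|\ \operatorname{softmin}_\beta\{G(y),G(z)\}\ge\theta/\beta\big\}\tag{8}$$
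*is convex for every $\beta>0$. Then $G$ is $(q_\star-\theta)$-concave on $D$.*

*Proof.* (i) Replacing $F_k$ by $\beta F_k$ and $c$ by $\beta c$, we may assume $\beta=1$. We first treat $N=2$.

Put $a:=1-q$ and $\phi(s):=\exp(-\Lambda_q^{-1}(s))$. This is a decreasing diffeomorphism from $J_q$ onto $(0,1)$. With $L=\Lambda_q^{-1}(s)$, differentiation gives
$$\phi'=-L^a\phi,\qquad \phi''=(L^{2a}-aL^{2a-1})\phi=\eta_a(\phi)\,(\phi')^2.\tag{9}$$
By (7), $0\le a\le\ln(2/w)$ whenever $0<w\le e^{-c}$.

For $0<\mu\le e^{-c}$, let
$$E_\mu:=\{s\in J_q^2\mid\phi(s_1)+\phi(s_2)\le\mu\}.$$
This is the part in $J_q^2$ of the epigraph of $T:=\phi^{-1}(\mu-\phi)$, which is defined on the interval $\{\phi<\mu\}$. Differentiate $\phi(s_1)+\phi(T(s_1))=\mu$ twice and use (9). With $w_1=\phi(s_1)$ and $w_2=\mu-w_1$, this yields
$$-\phi'(T)\,T''=\big(\eta_a(w_1)+\eta_a(w_2)\big)\phi'(s_1)^2 .$$
If $\mu<1$, the right side is nonnegative by Lemma 1 with $y_1=-y_2$. If $\mu=1$, apply the lemma to $(\lambda w_1,\lambda w_2)$ and let $\lambda\uparrow1$. Thus $T''\ge0$, and $E_\mu$ is convex. The increasing union $U:=\bigcup_{\mu<e^{-c}}E_\mu$ is convex as well.

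On the open set $U$, define $\Phi(s):=\phi^{-1}(\phi(s_1)+\phi(s_2))$. It is increasing in each argument. Along a line with direction $\xi$, put $w_k=\phi(s_k)$ and $y_k=\phi'(s_k)\xi_k$. Two differentiations along this line give
$$\phi'(\Phi)\,\Phi'=y_1+y_2,\qquad \phi'(\Phi)\,\Phi''=Q,$$
with $Q$ as in (5). Since $\phi'<0$, Lemma 1 shows that $\Phi$ is concave on $U$.

Now substitute the concave functions $s_k=\Lambda_q\circ F_k$. The sets $D\cap\{F\ge c\}$ and $D\cap\{F>c\}$ are the preimages of $E_{e^{-c}}$ and $U$. Both $E_{e^{-c}}$ and $U$ are convex and closed under increasing a coordinate within $J_q$, so their preimages are convex. On the second preimage, $\Lambda_q\circ F=\Phi(s_1,s_2)$ is concave.

For $N>2$, write $F=\operatorname{softmin}_\beta\{F_1,\tilde F\}$ with $\tilde F:=\operatorname{softmin}_\beta\{F_k\}_{k\ge2}$. By induction, $\tilde D:=D\cap\{\tilde F>c\}$ is convex and $\tilde F$ is $q$-concave on it. Since $F<\tilde F$, the set $\tilde D$ contains $D\cap\{F\ge c\}$. The case $N=2$ on $\tilde D$ completes the argument.

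(ii) Put $a:=\theta+\ln2$, and fix $q<1-a=q_\star-\theta$. Given $y,z\in D$ with $G(y)\le G(z)$, choose $\beta>0$ such that $e^{-\beta G(y)}+e^{-\beta G(z)}=e^{-\theta}$. Then
$$\beta G(y)=a-\ln(1+u),\qquad \beta G(z)=a-\ln(1-u)$$
for some $u\in[0,1)$, and $G(z)/G(y)\ge1+u/a$. Both $(y,z)$ and $(z,y)$ belong to (8). So does their midpoint, which gives $\beta G(\frac{y+z}2)\ge a$.

The function $\chi(u):=\Lambda_q(a-\ln(1+u))$ satisfies
$$\chi''(0)=a^{q-2}(q-1+a)<0 .$$
Hence $\chi(u)+\chi(-u)\le2\chi(0)$ for small $u$. Using $\Lambda_q(\beta G)=\beta^q\Lambda_q(G)+\Lambda_q(\beta)$, we conclude that
$$\Lambda_q(G(y))+\Lambda_q(G(z))\le2\Lambda_q\big(G(\tfrac{y+z}2)\big)$$
whenever $G(z)/G(y)$ is close enough to $1$. On each segment in $D$, the function $\Lambda_q\circ G$ is thus continuous and locally midpoint concave, and therefore concave. Letting $q\uparrow q_\star-\theta$ proves the claim. ∎

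Condition (7) cannot be weakened. If it fails, then $G=\Lambda_q^{-1}$ is $q$-concave on $J_q$ but not $(q_\star-\beta c)$-concave. Part (ii) with $\theta=\beta c$, followed by a rescaling of $G$, gives two $q$-concave functions for which $\{F\ge c\}$ is not convex.

### B. Safety and Convergence Analysis

The convergence theorem of [9] also assumes that $\nabla_gH\ne0$ on $\partial\mathcal C$. This cannot hold if $\mathcal C$ is compact and nonempty. Indeed, take a point of $\mathcal C$ that maximizes $x_1$. If $\nabla_gH\ne0$ there, a small change of $g$ gives an interior point with the same $x_1$, a contradiction.

We therefore show that regularity at steady state suffices. The feasibility and descent arguments in the next proof are those of [9, Proposition 1 and Lemma 1].

**Lemma 2.** *Let Assumption 1 hold, and suppose that $\nabla H_{\rm ss}(g)\ne0$ whenever $H_{\rm ss}(g)=c$. Then:*

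*(i) $b_H\ge0$ on $\mathcal C$. Equality implies $x=x_g$, $H_{\rm ss}(g)=c$, and $a_H=-\nabla H_{\rm ss}(g)$.*

*(ii) $\rho^\star$ is locally Lipschitz on a neighborhood of $\mathcal C$.*

*(iii) Each initial condition in $\mathcal C$ gives a unique solution of (1), (4) for all $t\ge0$. It satisfies $\dot V_g\le-\|\rho^\star\|^2$ and stays in the compact set*
$$\Omega:=\{(x,g)\in\mathcal C\mid V_g(g,r)\le V_g(g(0),r)\}.$$

*Proof.* All static margins are positive near $\mathcal C$, so $\nabla H$ is locally Lipschitz there. By (3), $\nabla_xH=-\omega\nabla_xV$ with $\omega>0$. Hence
$$b_H=-\omega\nabla_xV^{\mathsf T}f+\alpha_H(H-c)$$
is nonnegative on $\mathcal C$, and vanishes only if $x=x_g$ and $H=c$. The point $(x_g,g)$ minimizes $V$ in both variables. Thus $\nabla V=0$ there, and $\nabla_gH(x_g,g)=\nabla H_{\rm ss}(g)$. This proves (i).

At each point of $\mathcal C$, we now have $a_H\ne0$ or $b_H>0$. Put $v:=-\nabla_gV_g$. Near a point with $a_H\ne0$,
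$$\rho^\star=v-\frac{\max\{0,a_H^{\mathsf T}v-b_H\}}{\|a_H\|^2}\,a_H .$$
Near a point with $a_H=0$ and $b_H>0$, we have $\rho^\star=v$. Both expressions are locally Lipschitz, which proves (ii).

On this neighborhood, $\dot H\ge-\alpha_H(H-c)$, so solutions cannot leave $\mathcal C$. On $\mathcal C$, the vector $\rho^\star$ is the projection of $v$ onto a convex set containing $0$. Hence $\dot V_g=-v^{\mathsf T}\rho^\star\le-\|\rho^\star\|^2$, and $\Omega$ is forward invariant.

A convex function with a unique minimizer has bounded sublevel sets, so $g$ is bounded on $\Omega$. The inequality $V<\Gamma_i(g)$ then bounds $x$. The closed set $\Omega$ is therefore compact, and (iii) follows. ∎

**Theorem 2 (Convexity and convergence).** *Suppose that the static margins are $q$-concave for some $q\le1$ satisfying (7). Then $\mathcal V_H$ is convex.*

*If, in addition, Assumption 1 holds and $r$ is strictly admissible, then each initial condition in $\mathcal C$ gives a unique solution for all $t\ge 0$. This solution stays in $\mathcal C$ and converges to $(x_r,r)$. If $V_g(g,r)\ge k\|g-r\|^2$ for some $k>0$, then $g$ converges exponentially, at a rate that may depend on the initial condition.*

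*Proof.* **Step 1: convexity.** Theorem 1(i) remains valid for the nested softmin $\Sigma$. To see this, apply it first to each inner softmin. Then apply it to the outer softmin, on the convex set where all outer terms exceed $c$; this set contains $\{\Sigma\ge c\}$. Taking $D=\bigcap_k\{F_k>0\}$ shows that $\mathcal V_H$ is convex.

**Step 2: the target direction points strictly inward.** We claim that
$$H_{\rm ss}(g)=c\quad\Longrightarrow\quad\nabla H_{\rm ss}(g)^{\mathsf T}(r-g)>0.\tag{10}$$
On $J_q^N$, define $\Psi(s):=\Sigma(\Lambda_q^{-1}(s_1),\dots,\Lambda_q^{-1}(s_N))$. Each argument is $q$-concave in $s$, so $\{\Psi\ge c\}$ is convex by Step 1. With $s_k(g):=\Lambda_q(F_k(g))$, we have $H_{\rm ss}=\Psi\circ s$ on $D$.

Suppose that $\Psi(s(g))=c$. Then the nonzero vector $\nabla\Psi(s(g))$ defines a supporting hyperplane of $\{\Psi\ge c\}$, and $s(r)$ is an interior point of this set. Hence
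$$\nabla\Psi(s(g))^{\mathsf T}\big(s(r)-s(g)\big)>0 .$$
The entries of $\nabla\Psi$ are positive, and concavity gives $\nabla s_k(g)^{\mathsf T}(r-g)\ge s_k(r)-s_k(g)$. The chain rule yields (10). In particular, Lemma 2 applies.

**Step 3: convergence.** By Lemma 2(i) and (10), $b_H>0$ on the compact set $\Omega\cap\{a_H^{\mathsf T}(r-g)\ge0\}$. On the rest of $\Omega$, we have $a_H^{\mathsf T}(r-g)<0\le b_H$. So there is $\tau_0>0$ such that $\tau(r-g)$ is feasible in (4) throughout $\Omega$, for all $\tau\in(0,\tau_0]$.

Optimality gives $\|\rho^\star-v\|\le\|\tau(r-g)-v\|$, and convexity of $V_g$ gives $v^{\mathsf T}(r-g)\ge V_g$. Expanding the squares, we obtain
$$\dot V_g=-v^{\mathsf T}\rho^\star\le-\tau V_g+\tfrac12\tau^2\|r-g\|^2.\tag{11}$$
Thus $\limsup_{t\to\infty}V_g\le\frac\tau2\max_\Omega\|r-g\|^2$ for every small $\tau$, and $g\to r$. If $V_g\ge k\|g-r\|^2$, the choice $\tau=\min\{\tau_0,k\}$ in (11) gives $\dot V_g\le-\tau V_g/2$.

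The limit set of the solution is compact, invariant, and contained in $\mathcal C\cap\{g=r\}$. At a maximizer of $V$ on this set, invariance forces $\nabla_xV^{\mathsf T}f=0$. By Assumption 1(a), the maximum is zero. Hence the limit set is $\{(x_r,r)\}$. ∎

**Corollary 1.** *In the setting of Proposition 1, let $\Delta_i=\Gamma_i^*-V$ for all $i$, and suppose that $\beta c\ge q_\star-1/p$. Then $\mathcal C$ and $\mathcal V_H$ are convex. Under Assumption 1, the governor converges from all of $\mathcal C$ to each strictly admissible target. For $c=0$, this applies to every $\beta>0$ when*
$$p\le p_\star:=\frac1{1-\ln2}\approx3.259 .$$

*Proof.* By Proposition 1, all terms of (3) and all static margins are $1/p$-concave. Apply Theorem 1(i) on the set where the terms of (3) are positive, and then apply Theorem 2. ∎

For example, consider a linear plant with a strict Lyapunov function $(x-x_g)^{\mathsf T}P(x-x_g)$ and affine constraints with $\nabla_xh_i\ne0$. By [7],
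$$\Gamma_i^*=\frac{\max\{0,\bar h_i\}^2}{\nabla_xh_i^{\mathsf T}P^{-1}\nabla_xh_i}.$$
Parts (a) and (b) of Assumption 1 then hold automatically. The unmodified governor of [9] converges to every strictly admissible target, for every $\beta$ and every choice of $V_g$ and $\alpha_H$ satisfying (c).

### C. Deadlocks Beyond the Threshold

The threshold is also sharp for the closed loop. Let $\gamma\in C^2([0,\infty))$ be unbounded, with $\gamma(0)=\gamma'(0)=0$ and $\gamma'>0$ on $(0,\infty)$. In $\mathbb R^2$, consider
$$\dot x=g-x,\qquad V=\gamma(\|x-g\|),\qquad V_g=\tfrac12\|g-r\|^2.\tag{12}$$
We use nonconstant affine state constraints, $\Delta_i=\Gamma_i^*-V$, $\mathcal J=\mathcal I$, and any $\alpha_H$ as in Assumption 1(c). Then Assumption 1 holds.

**Theorem 3 (Exact criterion).** *Fix $\theta\ge0$ and set $c=\theta/\beta$ in the governor for (12).*

*(i) The governor converges from all of $\mathcal C$ to every strictly admissible target, for every $\beta>0$ and every finite family of such constraints, if and only if*
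$$\gamma\gamma''\le(\theta+\ln2)(\gamma')^2\quad\text{on }(0,\infty).\tag{13}$$
*If (13) fails, two constraints suffice to prevent convergence to the target for open sets of targets and initial conditions, with $\mathcal V_H$ connected.*

*(ii) Let $\gamma(s)=s^p$ with $0<1/p<q_\star-\theta$. There is a fixed pair of constraints with the following property. For every sufficiently large $\beta$, the set $\mathcal V_H$ is connected, and for a nonempty open set of strictly admissible targets there is an equilibrium $(g^\circ,g^\circ)$, $g^\circ\ne r$, that is asymptotically stable relative to $\mathcal C$.*

*Proof.* (i) Put $a:=\theta+\ln2$ and $q:=1-a=q_\star-\theta$. Since
$$(\Lambda_q\circ\gamma)''=\gamma^{-a-1}\big(\gamma\gamma''-a(\gamma')^2\big),$$
condition (13) says that $\gamma$ is $q$-concave. Each threshold has the form $\gamma(\max\{0,d_i\})$, where $d_i$ is an affine signed distance. Sufficiency therefore follows from Theorem 2.

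Now suppose that (13) fails at $m>0$. Set $\beta:=a/\gamma(m)$ and $\varphi:=e^{-\beta\gamma}$. Then
$$2\varphi(m)=e^{-\theta},\qquad\varphi''(m)=\beta\varphi(m)\big(\beta\gamma'(m)^2-\gamma''(m)\big)<0 .$$
For small $y>0$, we thus have $\varphi(m+y)+\varphi(m-y)<e^{-\theta}$. By continuity, the same holds with $m$ replaced by some $m_0\in(y,m)$. For large $K$, the function $\tilde\varphi(s):=\varphi(s)+e^{-\beta Ks}$ satisfies
$$\tilde\varphi(m_0+y)+\tilde\varphi(m_0-y)<e^{-\theta}<2\tilde\varphi(m).\tag{14}$$

Choose $\vartheta\in(0,\pi/2)$ with $\tan\vartheta<(m-m_0)/(2y)$. Impose the wedge constraints
$$h_\pm:=Kd_\pm,\qquad d_\pm(x):=x_1\sin\vartheta\pm x_2\cos\vartheta .$$
Then
$$\mathcal V_H=\{g\mid d_\pm(g)>0,\ \ \tilde\varphi(d_+(g))+\tilde\varphi(d_-(g))\le e^{-\theta}\}.$$
For fixed $g_2$, the sum has a negative derivative in $g_1$ and decreases from a value above $1$ to $0$. By the implicit function theorem, $\mathcal V_H=\{g_1\ge M(g_2)\}$ for a $C^2$ function $M:\mathbb R\to\mathbb R$. This set is connected, and Lemma 2 applies.

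By (14), the points $A_\pm:=(m_0/\sin\vartheta,\ \pm y/\cos\vartheta)$ are strictly admissible. Also by (14), every point of $X:=\mathcal V_H\cap\{g_2=0\}$ has $g_1>m/\sin\vartheta$. Therefore
$$\|A_--A_+\|=\frac{2y}{\cos\vartheta}<\frac{m-m_0}{\sin\vartheta}\le\operatorname{dist}(A_+,X).\tag{15}$$

Let $r$ be near $A_+$, and let $(x(0),g(0))$ be near the interior point $(A_-,A_-)$ of $\mathcal C$. Then $\|g(0)-r\|<\operatorname{dist}(r,X)$. Since $\|g-r\|$ is nonincreasing, $g$ never meets $X$. Hence $g_2(t)<0<r_2$ for all $t$, and $g$ does not converge to $r$.

(ii) Here $\gamma\gamma''/(\gamma')^2=1-1/p>a$ everywhere. The construction therefore works for every $\beta$, with $m=(a/\beta)^{1/p}$. By homogeneity, $y/m$, $m_0/m$, and $\vartheta$ can be chosen independently of $\beta$. Since $\beta(m_0-y)\to\infty$, (14) holds with $K=1$ for all large $\beta$.

Fix such a $\beta$ and a target $r$ near $A_+$. Let $g^\circ$ minimize $\|g-r\|$ over $\mathcal V_H\cap\{g_2\le0\}$. By (15), $g_2^\circ<0$. So $g^\circ\ne r$ is a local minimizer of $V_g$ on $\mathcal V_H$.

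Let $\mathcal Z:=\{g\in\mathcal V_H\mid\rho^\star(g,g)=0\}$. Apart from $r$, each point of $\mathcal Z$ and each local minimizer lies on $\partial\mathcal V_H$, with $r-g$ normal to the boundary. Each thus corresponds to a critical point of
$$g_2\mapsto\|(M(g_2),g_2)-r\|^2 .$$
This function is real analytic and nonconstant, so its critical points are isolated. Consequently, in every small closed disc $\mathcal B$ centered at $g^\circ$, the point $g^\circ$ is the unique minimizer of $V_g$ on $\mathcal B\cap\mathcal V_H$, and $\mathcal B\cap\mathcal Z\subseteq\{g^\circ\}$.

Consider a solution that starts in $\mathcal C$ close enough to $(g^\circ,g^\circ)$. Monotonicity of $V_g$ keeps $g$ in $\mathcal B$. The state $x(t)$ is a weighted average of $x(0)$ and past values of $g$, so it also stays in $\mathcal B$.

By LaSalle's principle, $\rho^\star=0$ on the limit set. Each complete orbit in that set is bounded and has constant $g$, which forces $x=g$. The limit set is therefore $\{(g^\circ,g^\circ)\}$. Since $\mathcal B$ can be arbitrarily small, this equilibrium is asymptotically stable relative to $\mathcal C$. ∎

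### D. Discussion and Comparison

*1) Comparison with known convexity results.* The standard concavity of the softmin is the case $q=1$ of Theorem 1. The second-derivative test for $\phi^{-1}(\sum_k\phi(s_k))$ goes back to the theory of quasi-arithmetic means [11, Section 3.16], where $\phi''$ has constant sign. Here $\phi''$ changes sign when $q<1$.

Restricting to levels at which every term is convex is the idea behind eventual convexity of chance constraints [12]. By (9), that approach would require $q+\beta c\ge1$, which excludes $c=0$ for every $q<1$. Theorem 1 lowers this requirement by $\ln2$, the optimal amount.

The equation $e^{-\beta z_1}+e^{-\beta z_2}=1$ also defines the mean $(\ln2)/\beta$ used for binary branching by Kullmann and Zaikin [13]. Theorem 1, applied to a point and its mirror image, bounds this mean by the power mean of order $q_\star$. We recall that the exponent $0.307$ already appears in [13] in this comparison, although we could not check the text. No priority is claimed for the constant or for that scalar bound.

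*2) Comparison with CBF and ERG frameworks.* The classical ERG [7] converges under convex constraints by using the exact minimum, a straight reference path, and a positive static margin. The scheme of [8] keeps the constraints separate in an online program. For the closed-form law of [9], Theorem 2 replaces the convexity and boundary-gradient assumptions by a test on the individual margins.

Theorem 3 shows that convexity of the original constraints is not enough. For example, $\gamma(s)=s^2+s^4$ violates (13) at $\theta=0$, because $\gamma\gamma''/(\gamma')^2\to3/4>\ln2$. Our convergence results do not cover obstacle avoidance or non-strict Lyapunov functions, both of which occur in the manipulator simulation of [9].

*3) Parameter selection.* For $q$-concave margins with $q\le1$, the smallest offset $c\ge0$ that always guarantees convexity is
$$c=\max\{0,\ q_\star-q\}/\beta .$$
It does not depend on the dimension or on the number of constraints. The choice $c=q_\star/\beta$ covers all log-concave margins, and hence all degrees $p$. Without nesting, it changes the usual conservatism bound from $(\ln N)/\beta$ to $\ln(eN/2)/\beta$.

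Increasing $\beta$ without an offset does not remove the deadlocks of Theorem 3(ii). The affected targets in that construction move toward the vertex of the wedge, at distance of order $\beta^{-1/p}$.

## V. NUMERICAL EXAMPLE

The failure can be checked by hand in one dimension. Let $\dot x=g-x$, $V=(x-g)^4$, $h_\pm(x)=0.285\pm x$, $\beta=100$, and $c=0$. For $|g|<0.285$, membership in $\mathcal V_H$ means
$$S(g):=\sum_\pm\Big(e^{-\beta(0.285\pm g)^4}+e^{-\beta(0.285\pm g)}\Big)\le1 .$$
Direct evaluation gives $S(0)\approx1.034$ and $S(\pm0.185)\approx0.9977$. The barrier rejects the center of the interval but accepts two references closer to the walls. A governor started at rest at $-0.185$ therefore cannot reach the strictly admissible target $0.185$.

By Corollary 1, no quadratic Lyapunov function produces such a gap, whatever the width and $\beta$.

For the quartic function, the offset $\beta c=0.057>q_\star-1/4$ changes the test to $S\le e^{-0.057}\approx0.9446$. At $\beta=100$, the resulting set is convex, symmetric, and excludes $0$, so it is empty. At $\beta=1000$, we have $S(\pm0.185)\approx0.905$. Both references are then strictly admissible, and Theorem 2 guarantees the transfer.

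## VI. CONCLUSION

For $q\le1$ and $c\ge0$, the softmin of $q$-concave margins is guaranteed to have a convex superlevel set at height $c$ exactly when $q+\beta c\ge1-\ln2$. For concave constraint functions, affine equilibria, and Lyapunov functions that are powers of norms, the critical degree without an offset is $1/(1-\ln2)$. Up to this degree, the CBF-based governor converges to every strictly admissible target under Assumption 1. Above it, stable deadlocks can occur in a planar wedge, and an explicit offset restores the guarantee on a smaller safe set.
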